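# Deterministic computation of quantiles of a Lipschitz function at almost every level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]^d\to\mathbb R$ be Lipschitz and let $X$ have a known, bounded and positive density. Under a level set assumption, Gu and Rey compute the quantile of order $\alpha$ of $f(X)$ from $N$ calls to $f$ with error $\mathcal O(\rho^N)$ for $d=1$ and $\mathcal O(N^{-\frac1{d-1}})$ for $d>1$. These rates are optimal in the worst case. We ask whether a single function can be this hard on a set of levels $\alpha$ of positive measure, and we show that it cannot. For every $f$ and almost every $\alpha$ satisfying the level set assumption, our deterministic algorithms have error $(o(1)/N)^{\frac N{2m}}$ for $d=1$, where $m$ is the number of points at which $f$ equals the quantile, and $o(N^{-\frac12-\frac1{d-1}})$ for $d>1$. They do not need the Lipschitz constant. We also prove that the constant $\frac1{2m}$, $m\geqslant2$, and the rate for $d>1$ are optimal among all adaptive algorithms, randomized ones included.

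## 1. Introduction

Let $X$ be a random variable with values in $\Omega:=[0,1]^d$, whose law $\mu$ is known and has a bounded, almost everywhere positive density. Let $f:\Omega\to\mathbb R$ be a Lipschitz function which is expensive to evaluate. With a budget of $N$ calls to $f$, we wish to approximate
$$q_\alpha=q_\alpha(f,X):=\inf\{t\in\mathbb R,\ F(t)\geqslant\alpha\},\qquad F(t):=\mathbb P(f(X)\leqslant t),\quad\alpha\in(0,1).$$
Under a level set assumption recalled in Section 2, Gu and Rey [7] obtain the rates $C\rho^N$, $\rho\in(0,1)$, for $d=1$ and $CN^{-\frac1{d-1}}$ for $d>1$. To show optimality, they fix $\alpha=\frac12$ and then build a function which is hard at that level. A given function, however, has a whole family of quantiles. How hard can it be at a typical one?

We answer this question in every dimension. For every Lipschitz $f$ and almost every $\alpha$ at which the level set assumption holds, our deterministic approximations $q^N_\alpha$ satisfy (Theorems 2.1 and 3.1)
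$$|q^N_\alpha-q_\alpha|^{1/N}=o\big(N^{-\frac1{2m}}\big)\quad\text{if }d=1,\qquad|q^N_\alpha-q_\alpha|=o\big(N^{-\frac12-\frac1{d-1}}\big)\quad\text{if }d>1,$$
where $m=\operatorname{Card}f^{-1}(q_\alpha)$. In dimension one the convergence is therefore factorial, without any additional smoothness. Accuracy $\varepsilon$ costs at most
$$(2m+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
calls, instead of a multiple of $\ln(1/\varepsilon)$.

The subdivision method of [7] comes from work on minimization [4] and on failure probabilities [2]. For nonadaptive quasi-Monte Carlo estimators of quantiles, the bound $\mathcal O(N^{-1/d})$ is proved in [9]. In dimension one, the closest results concern root finding. Bisection is optimal in the worst case [17]. On average over random functions, a doubly logarithmic cost is possible, for $C^r$ functions with $r\geqslant2$ under a Wiener measure [14] and for tables of uniformly distributed keys [15]. Secant methods are also known to converge superlinearly under semismoothness [16]. Here the function is fixed and merely Lipschitz, and only the level is generic. We are not aware of an earlier rate in this setting, even for the ordinary secant method (see Remark 2.2).

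For $d=1$, our algorithm runs $m$ coupled secant iterations. The error contracts by a factor comparable to the change of a difference quotient between two scales. At almost every point, difference quotients are close to a bounded martingale, so that $n$ such changes add up to $o(\sqrt n)$. Their product is then $(o(1)/\sqrt n)^n$. This use of martingales follows the variational inequalities of Lépingle [13] and Bourgain [3].

For $d>1$, we first localize the level set as in [7]. We then use stratified sampling [8] with a control variate, whose quality is controlled by Dorronsoro's theorem [5]. The sampling points are read from the remote binary digits of $\alpha$, so the factor $N^{-1/2}$ is a Monte Carlo gain for which the level supplies the randomness. No such device is used for $d=1$.

Our bounds are asymptotic. They hold beyond a rank which depends on $f$ and $\alpha$ and which the algorithm does not know. They thus complement the certified intervals that [7] provides, for any law, when the Lipschitz constant is known.

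Sections 2 and 3 present the algorithms and their convergence for $d=1$ and $d>1$ respectively. In Section 4, Propositions 4.1 and 4.2 construct, for any algorithm, one function which is hard at almost every level. Proposition 4.3 shows that the exceptional set of levels in Theorem 2.1 cannot be removed.

## 2. Computation of quantile in dimension one

We write $\lambda$ for the Lebesgue measure. In every dimension, we use the assumptions of [7].

1. The function $f$ is Lipschitz on $\Omega$, with Lipschitz constant $L_f$.
2. Level set assumption at $\alpha$: there exists $M>0$ such that $\lambda(|f-q_\alpha|\leqslant\delta)\leqslant M\delta$ for every $\delta>0$.

We call $\alpha$ *admissible* when (2) holds, with a constant $M$ which may depend on $\alpha$. In that case $F$ is continuous at $q_\alpha$, so $F(q_\alpha)=\alpha$. We will often use the fact that, when $\alpha$ is uniform on $(0,1)$, $q_\alpha$ has the law of $f(X)$. For instance, if $\nabla f\neq0$ a.e., the coarea formula and Lebesgue's differentiation theorem show that almost every $\alpha$ is admissible.

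In the rest of this section, $d=1$.

### 2.1. Preliminaries

The first lemma combines the stopping times used for Lépingle's inequality [3, 13] with the pathwise approximation of the quadratic variation from [12].

**Lemma 2.1.** Let $(S_k)_{k\geqslant0}$ be a bounded martingale and let
$$W_n:=\sup_{k_0\leqslant\dots\leqslant k_n}\sum_{j=1}^n|S_{k_j}-S_{k_{j-1}}|.$$
Then $W_n=o(\sqrt n)$ almost surely.

*Proof.* Write $\Delta S_k=S_k-S_{k-1}$ and $[S]=\sum_k(\Delta S_k)^2$, which is integrable. For $\varepsilon>0$, set $Y_0=S_0$, then $Y_k=S_k$ if $|S_k-Y_{k-1}|>\varepsilon$ and $Y_k=Y_{k-1}$ otherwise. We have $|S_k-Y_k|\leqslant\varepsilon$, and the nonzero increments of $Y$ exceed $\varepsilon$ in modulus. Hence
$$W_n\leqslant2n\varepsilon+\varepsilon^{-1}\sum_k(\Delta Y_k)^2.$$
One of $\Delta Y_k$ and $S_k-Y_k$ vanishes, so
$$(\Delta Y_k)^2+(S_k-Y_k)^2=(S_k-Y_{k-1})^2=(S_{k-1}-Y_{k-1}+\Delta S_k)^2.$$
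Expanding and summing gives
$$\sum_k(\Delta Y_k)^2\leqslant[S]+2Z_\varepsilon,\qquad Z_\varepsilon:=\sum_k(S_{k-1}-Y_{k-1})\Delta S_k.$$
Since $\mathbb E[Z_\varepsilon^2]\leqslant\varepsilon^2\,\mathbb E([S])$, almost surely $Z_{2^{-i}}\to0$. For $\theta>0$, take $\varepsilon=2^{-i}\in[\theta n^{-1/2},2\theta n^{-1/2})$. We obtain $\limsup W_n/\sqrt n\leqslant4\theta+[S]/\theta$, and therefore $\limsup W_n/\sqrt n\leqslant4[S]^{1/2}$.

Starting the martingale at time $k$ changes $W_n$ by at most $\sum_{l\leqslant k}|\Delta S_l|$, which does not depend on $n$. The upper limit is thus at most $4(\sum_{l>k}(\Delta S_l)^2)^{1/2}$ for every $k$, and so it vanishes. $\square$

For $x\neq z$ in $[0,1]$, define
$$D_z(x):=\frac{f(x)-f(z)}{x-z},\qquad V_n(z):=\sup\sum_{j=1}^{n'}|D_z(x_j)-D_z(x_{j-1})|.$$
The supremum is over $n'\leqslant n$ and over points of $[0,1]$ such that $0<|x_j-z|\leqslant\frac12|x_{j-1}-z|$ for all $j$.

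**Lemma 2.2.** Assume (1). For almost every $z$, $V_n(z)=o(\sqrt n)$.

*Proof.* We use the standard comparison of averages with a martingale (see [11]). Let $\mathbb E_k$ denote averaging over the dyadic intervals of length $2^{-k}$. Set $S_k=\mathbb E_kf'$, $g_j=S_j-S_{j-1}$ and
$$T_kg(z):=\sup\Big\{\Big|\frac1{x-z}\int_z^xg-\mathbb E_kg(z)\Big|,\ x\in[0,1],\ 2^{-k-1}<|x-z|\leqslant2^{-k}\Big\}.$$
We claim that $\|T_kg_j\|_2^2\leqslant C2^{-|j-k|}\|g_j\|_2^2$.

If $j\leqslant k$, then $T_kg_j(z)$ vanishes unless $z$ is within $2^{-k}$ of $2^{-j}\mathbb Z$. It is at most twice the maximum of $|g_j|$ over the dyadic interval of length $2^{-j}$ containing $z$ and its neighbours. Since $g_j$ is constant on these intervals, the claim follows.

If $j>k$, then $\mathbb E_kg_j=0$, and $g_j$ has integral zero on each dyadic interval of length $2^{1-j}$. Only two end pieces contribute to $\int_z^xg_j$, so the Cauchy–Schwarz inequality gives
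$$T_kg_j(z)^2\leqslant2^{2k-j+4}\int_{|y-z|\leqslant2^{-k}}g_j(y)^2\,\mathrm dy.$$
Integrating in $z$ proves the claim.

The operator $T_k$ is subadditive and vanishes on constants. Young's convolution inequality therefore yields $\sum_k\|T_kf'\|_2^2\leqslant C\sum_j\|g_j\|_2^2<\infty$.

For a sequence as in the definition of $V_n(z)$, the integers $k_j$ defined by $2^{-k_j-1}<|x_j-z|\leqslant2^{-k_j}$ are strictly increasing, and $|D_z(x_j)-S_{k_j}(z)|\leqslant T_{k_j}f'(z)$. Thus
$$V_n(z)\leqslant W_n(z)+2\sup_{k_0<\dots<k_n}\sum_{j=0}^nT_{k_j}f'(z).$$
For any $K$, the last supremum is at most $\sum_{k\leqslant K}T_kf'(z)+\sqrt{n+1}\,(\sum_{k>K}T_kf'(z)^2)^{1/2}$. It is therefore $o(\sqrt n)$ for almost every $z$, and Lemma 2.1 concludes the proof. $\square$

We call a value $t$ *regular* if every $z\in f^{-1}(t)$ lies in $(0,1)$, has a derivative $f'(z)\neq0$, and satisfies $V_n(z)=o(\sqrt n)$. The set $f^{-1}(t)$ is then compact and discrete, hence finite.

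**Lemma 2.3.** Assume (1). For almost every admissible $\alpha$, the value $q_\alpha$ is regular.

*Proof.* A Lipschitz function maps null sets to null sets, and $f(\{f'=0\})$ is null by the area formula [6]. With Lemma 2.2, this shows that the set $Z$ of irregular values is null.

For $M\in\mathbb N^*$, let $Z_M$ be the set of $t\in Z$ such that $\lambda(|f-t|\leqslant\delta)\leqslant M\delta$ for all $\delta>0$. Cover $Z_M$ by intervals which meet $Z_M$ and have total length at most $\varepsilon$. Since the density of $X$ is bounded, $f(X)$ falls in their union with probability at most $CM\varepsilon$. Hence $\{\alpha,\ q_\alpha\in Z_M\}$ is null for every $M$. $\square$

### 2.2. Algorithm and Main result

The algorithm maintains a finite union of intervals of probability $\alpha$. It moves the endpoints $x_i$ so as to equalize the values $f(x_i)$, that is, so as to reduce
$$\omega(x):=\max_if(x_i)-\min_if(x_i).$$
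The slope near $x_i$ is estimated with an earlier point $a_i$, called its anchor. An anchor is replaced only after a step which is large compared with the remaining error.

**Algorithm 2.1.**

**Fix** $N$, the maximum number of calls to $f$, and set $h=1/\lfloor\sqrt N\rfloor$.

**Compute** $f$ on $h\mathbb Z\cap[0,1]$. Let $g$ be the piecewise affine interpolant and let $t=q_\alpha(g,X)$.

**Set** $x_1<\dots<x_{\hat m}$ to be the solutions of $g=t$, and $a_i=x_i+h$. Compute all $f(x_i)$ and $f(a_i)$.

For $y_1<\dots<y_{\hat m}$, let $E(y)$ be the union of every other interval among $[0,y_1],[y_1,y_2],\dots,[y_{\hat m},1]$, starting with the first if $g(0)<t$ and with the second otherwise.

**While** at least $\hat m$ calls remain

- **Set** $s_i=\dfrac{f(a_i)-f(x_i)}{a_i-x_i}$ for every $i$.
- **Find** $u\in[\min_if(x_i),\max_if(x_i)]$ such that the points $y_i=x_i+\dfrac{u-f(x_i)}{s_i}$ satisfy $\mu(E(y))=\alpha$.
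- **Compute** all $f(y_i)$.
- **Set** $a_i=x_i$ for every $i$ such that $|f(x_i)-f(y_i)|>4\omega(y)$. Then set $x=y$.

**End While**

**Return** $q^N_\alpha=f(x_1)$, $\underline q^N_\alpha=\min_if(x_i)$ and $\overline q^N_\alpha=\max_if(x_i)$.

Here and in Section 3, an algorithm returns $0$ if one of its instructions cannot be carried out.

**Theorem 2.1.** Let $d=1$ and assume (1). The following holds for every admissible $\alpha$ such that $q_\alpha$ is regular, hence for almost every admissible $\alpha$. The number $m=\operatorname{Card}f^{-1}(q_\alpha)$ is finite, $q_\alpha\in[\underline q^N_\alpha,\overline q^N_\alpha]$ for all large $N$, and
$$\big(\overline q^N_\alpha-\underline q^N_\alpha\big)^{1/N}=o\big(N^{-\frac1{2m}}\big).$$

When $m=1$, the output is exact for large $N$. The problem is thus of interest for $m\geqslant2$.

### 2.3. Proof of convergence of the algorithm

Write $q=q_\alpha$, $f^{-1}(q)=\{z_1<\dots<z_m\}$, $\sigma_i=f'(z_i)$ and $D_i=D_{z_i}$, with $D_i(z_i)=\sigma_i$. Choose $r>0$ such that the intervals $J_i=[z_i-r,z_i+r]$ are disjoint, contained in $(0,1)$, and satisfy
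$$|D_i-\sigma_i|\leqslant|\sigma_i|/200\quad\text{on }J_i.\tag{2.1}$$
Define $E(y)$ as in the algorithm, starting with the first interval if $f(0)<q$. Since $f-q$ changes sign at each $z_i$, we have $E(z)=\{f\leqslant q\}$ and $\mu(E(z))=\alpha$. For $y\in\prod_iJ_i$, it follows that
$$\mu(E(y))=\alpha\quad\Longrightarrow\quad\min_if(y_i)\leqslant q\leqslant\max_if(y_i).\tag{2.2}$$
Indeed, if all the $f(y_i)$ exceed $q$, every endpoint has moved outwards, and $\mu(E(y))>\alpha$ because the density is positive. The opposite case is symmetric.

We call a state $(x,a)$ *good* if $\mu(E(x))=\alpha$ and, for all $i$,
$$x_i,a_i\in J_i,\qquad|f(a_i)-q|>3\omega(x).$$

**Lemma 2.4.** For large $N$, we have $\hat m=m$, the two definitions of $E$ agree, and the initial state is good. Moreover, $\omega(x)=o(h)$ in this state.

*Proof.* There is $c>0$ such that $|f(y)-q|\geqslant c\min_i|y-z_i|$ on $[0,1]$. Also $\|g-f\|_\infty\leqslant L_fh$, so $|t-q|\leqslant L_fh$. With $K=3L_f/c$, the function $g-t$ therefore has the strict sign of $f-q$ outside the intervals $(z_i-Kh,z_i+Kh)$.

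On these intervals, differentiability at $z_i$ shows that $g-f=o(h)$ uniformly and that the slopes of $g$ are $\sigma_i+o(1)$. Hence $g-t$ has exactly one zero $x_i$ in each of them, and $\{g\leqslant t\}=E(x)$. This set has probability $\alpha$ since $\{g=t\}$ is finite.

Finally $f(x_i)=t+o(h)$, so $\omega(x)=o(h)$. By (2.1) and (2.2), $x_i=z_i+o(h)$, and thus $|f(a_i)-q|\sim|\sigma_i|h$. $\square$

**Lemma 2.5.** Let $(x,a)$ be good and set $\delta_i=|D_i(a_i)-D_i(x_i)|/|\sigma_i|$. The following assertions hold.

**A.** For every $i$, $|x_i-z_i|\leqslant\frac12|a_i-z_i|$.

**B.** The next iteration is well defined and produces a good state.

**C.** If $\omega(y)>0$, there is an index $i$ whose anchor is replaced and for which $\omega(y)\leqslant14\,\delta_i\,\omega(x)$.

*Proof.* By (2.2), $|f(x_i)-q|\leqslant\omega(x)<\frac13|f(a_i)-q|$. With (2.1), this gives A, and also $a_i\neq z_i$. The identity
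$$s_i-D_i(x_i)=\frac{a_i-z_i}{a_i-x_i}\big(D_i(a_i)-D_i(x_i)\big)$$
then yields
$$|s_i-D_i(x_i)|\leqslant2\delta_i|\sigma_i|.\tag{2.3}$$
As $\delta_i\leqslant\frac1{100}$, we get $|s_i/\sigma_i-1|\leqslant\frac1{40}$.

For every $u$ in the prescribed range, $|y_i-x_i|\leqslant\omega(x)/|s_i|\leqslant r/2$, so $y_i\in J_i$. The quantity $\mu(E(y))$ is continuous and strictly increasing in $u$. At the smallest value of $u$, no endpoint of $E(x)$ moves outwards, and at the largest none moves inwards. There is thus a unique $u$ with $\mu(E(y))=\alpha$.

Let $v_i=f(x_i)+s_i(z_i-x_i)$ and $e=\max_i\delta_i|f(x_i)-q|$. By (2.1) and (2.3),
$$|v_i-q|=|x_i-z_i|\,|D_i(x_i)-s_i|\leqslant3e.$$
Moreover,
$$f(y_i)-q=\frac{D_i(y_i)}{s_i}(u-v_i),\qquad0<\frac{D_i(y_i)}{s_i}\leqslant\frac76.$$
By (2.2), $u$ lies between $\min_iv_i$ and $\max_iv_i$. Hence $|u-v_i|\leqslant6e$ for all $i$, and
$$\omega(y)\leqslant14e\leqslant\omega(x).$$
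An anchor which is kept therefore still satisfies the required inequality. A new anchor satisfies it too, since
$$|f(x_i)-q|>4\omega(y)-|f(y_i)-q|\geqslant3\omega(y).$$
This proves B.

Let $i$ attain the maximum defining $e$. Then $\omega(y)\leqslant14\delta_i|f(x_i)-q|\leqslant14\delta_i\omega(x)$. The first inequality also gives $|f(x_i)-q|\geqslant7\omega(y)$, so $|f(x_i)-f(y_i)|\geqslant6\omega(y)$. If $\omega(y)>0$, this anchor is replaced, which proves C. $\square$

*Proof of Theorem 2.1.* For large $N$, the algorithm performs $R=N/m+\mathcal O(\sqrt N)$ iterations and all its states are good. The enclosure follows from (2.2).

Let $\omega_0\geqslant\dots\geqslant\omega_R$ be the successive values of $\omega$. We may assume $\omega_R>0$. By Lemma 2.5 A, the successive anchors of index $i$ form a sequence allowed in the definition of $V_R(z_i)$. By Lemma 2.5 C, each ratio $\omega_n/\omega_{n-1}$ is controlled by a replacement made at iteration $n$. Hence
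$$\sum_{n=1}^R\frac{\omega_n}{\omega_{n-1}}\leqslant14\sum_{i=1}^m\frac{V_R(z_i)}{|\sigma_i|}=o(\sqrt R).$$
The inequality of arithmetic and geometric means gives $\omega_R\leqslant\omega_0\,(o(1)/\sqrt R)^R$. We conclude by taking $N$-th roots, since $R/N=1/m+\mathcal O(N^{-1/2})$. $\square$

**Remark 2.2.** The argument also applies to the ordinary secant method for the equation $f(x)=f(z)$. Start it close to $z$, with $|x_1-z|\leqslant\frac12|x_0-z|$. By (2.3),
$$|x_{n+1}-z|\leqslant\frac3{|f'(z)|}\,|D_z(x_n)-D_z(x_{n-1})|\,|x_n-z|.$$
So, for every Lipschitz $f$ and almost every $z$ with $f'(z)\neq0$, the method either terminates or satisfies $|x_n-z|^{1/n}=o(n^{-1/2})$.

## 3. Computation of quantile in higher dimension

In this section, $d>1$.

### 3.1. Preliminaries

Let $\mathcal D_k$ be the partition of $\Omega$ into dyadic cubes of side $2^{-k}$. For $Q\in\mathcal D_k$, let $c_Q$ be its center. Let $\ell_Q$ be the affine function which agrees with $f$ at the lowest vertex of $Q$ and at the $d$ adjacent vertices, and set
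$$\varepsilon_Q:=2^k\sup_Q|f-\ell_Q|.$$
We use Dorronsoro's theorem [5] in the form given by Hytönen and Naor [10, inequality (9), with $q=2$]. If $f:\mathbb R^d\to\mathbb R$ is compactly supported and $L$-Lipschitz, then
$$\int_{\mathbb R^d}\int_0^\infty t^{-d-3}\Big(\inf_A\int_{|y-x|\leqslant t}|f(y)-A(y)|^2\,\mathrm dy\Big)\mathrm dt\,\mathrm dx<\infty,\tag{3.1}$$
where the infimum is over the $L$-Lipschitz affine functions $A$.

**Lemma 3.1.** Assume (1). Then $\sum_k\sum_{Q\in\mathcal D_k}2^{-kd}\varepsilon_Q^{d+2}<\infty$.

*Proof.* Extend $f$ to a compactly supported $L$-Lipschitz function, for some $L$. Let $Q$ have side $h$ and let $A$ be as in (3.1). Since $\ell_Q-A$ interpolates $f-A$, we have $\sup_Q|f-A|\geqslant c\,\varepsilon_Qh$, with $c=c(d)>0$.

The function $f-A$ is $2L$-Lipschitz, and the numbers $\varepsilon_Q$ are uniformly bounded. Hence $|f-A|\geqslant c\,\varepsilon_Qh/2$ on a part of $Q$ of volume at least $c'(\varepsilon_Qh)^d$. The region $\{x\in Q,\ \sqrt d\,h\leqslant t<2\sqrt d\,h\}$ thus contributes at least $c''h^d\varepsilon_Q^{d+2}$ to (3.1). These regions are disjoint. $\square$

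We next recall the localization procedure of [7], in dyadic form. Fix $\bar\alpha\in(0,1)$ and a positive $L\geqslant L_f$. Set $\Delta_k=L\sqrt d\,2^{-k}$ and $\Pi^0=\{\Omega\}$. Given $\Pi^k\subset\mathcal D_k$, with union $\Omega_k$, let $g_k=f(c_Q)$ on each $Q\in\Pi^k$ and $g_k=g_{k-1}$ outside $\Omega_k$. The family $\Pi^{k+1}$ consists of the children of the cubes $Q\in\Pi^k$ such that
$$|f(c_Q)-q_{\bar\alpha}(g_k,X)|\leqslant3\Delta_k.$$

**Lemma 3.2.** On $\Omega_k$, we have $|f-q_{\bar\alpha}|\leqslant10\Delta_k$. Outside $\Omega_k$, the functions $f-q_{\bar\alpha}$ and $g_k-q_{\bar\alpha}$ have the same sign, and both exceed $2\Delta_k$ in modulus.

*Proof.* This is clear for $k=0$. If it holds at rank $k$, then, for $0<\varepsilon\leqslant\Delta_k$,
$$\{f\leqslant q_{\bar\alpha}\}\subset\{g_k\leqslant q_{\bar\alpha}+\Delta_k\},\qquad\{g_k\leqslant q_{\bar\alpha}-\Delta_k-\varepsilon\}\subset\{f\leqslant q_{\bar\alpha}-\varepsilon\}.$$
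Hence $|q_{\bar\alpha}(g_k,X)-q_{\bar\alpha}|\leqslant\Delta_k$. On a subdivided cube, $|f-q_{\bar\alpha}|\leqslant5\Delta_k=10\Delta_{k+1}$. On any other cube of $\Pi^k$, $|f(c_Q)-q_{\bar\alpha}|>2\Delta_k$. There $f-q_{\bar\alpha}$ has constant sign and modulus larger than $\Delta_k=2\Delta_{k+1}$. $\square$

### 3.2. Algorithm and Main result

The algorithm builds a set $G$ of known probability which is close to $\{f\leqslant q_\alpha\}$. It then compares the sublevel sets of $f$ with $G$ on one stratified sample.

**Algorithm 3.1.**

**Fix** $N$. Let $n$ be the largest integer such that $N':=2^{n(d-1)}\leqslant N/(d+4)$.

**Set** $B=2^{nd}$, $\bar\alpha=(\lfloor B\alpha\rfloor+\frac12)/B$ and $\zeta=B\alpha-\lfloor B\alpha\rfloor$.

**Compute** $f$ on the finest regular grid of $\Omega$ with at most $N'$ points. Let $L$ be twice the largest difference quotient on this grid.

**Run** the localization with $\bar\alpha$ and $L$, up to the largest $k\leqslant n$ such that $\sum_{j\leqslant k}\operatorname{Card}\Pi^j\leqslant N'$.

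**Compute** $\ell_Q$ for $Q\in\Pi^k$. Let $g=\ell_Q$ on these cubes and $g=g_k$ elsewhere.

**Choose** $s$ and $v$ such that $G=\{g<s\}\cup\{g=s,\ x_1\leqslant v\}$ has $\mu(G)=\bar\alpha$.

**Set** points $U_Q\in Q$, $Q\in\Pi^k$, as measurable functions of $\zeta$ which are independent, with laws $\mu(\cdot\,|Q)$, when $\zeta$ is uniform. Disjoint infinite sets of binary digits of $\zeta$ provide such points. Compute all $f(U_Q)$.

**Set** $\hat\mu=\mu|_{\Omega\setminus\Omega_k}+\sum_{Q\in\Pi^k}\mu(Q)\delta_{U_Q}$. Let $\tilde f=f$ on $\Omega_k$ and $\tilde f=g_k$ elsewhere.

**Return** $q^N_\alpha=\inf\{t,\ \hat\mu(\tilde f\leqslant t)\geqslant\hat\mu(G)\}$.

The number of calls is at most $N'+N'+(d+1)N'+N'\leqslant N$.

**Theorem 3.1.** Let $d>1$ and assume (1). For almost every admissible $\alpha$,
$$|q^N_\alpha-q_\alpha|=o\big(N^{-\frac12-\frac1{d-1}}\big).$$

### 3.3. Proof of convergence of the algorithm

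For an integer $M\geqslant2$, let $\mathcal S_M$ be the set of $\alpha\in[\frac1M,1-\frac1M]$ which satisfy (2) with constant $M$ and such that
$$|q_{\alpha'}-q_\alpha|\leqslant M|\alpha'-\alpha|\quad\text{for all }\alpha'\in(0,1).$$
The map $\alpha\mapsto q_\alpha$ is bounded and monotone, hence differentiable a.e. Almost every admissible level thus belongs to some $\mathcal S_M$. For $\alpha\in\mathcal S_M$ and $0<\delta<1$, the definition of the quantile gives
$$F(q_\alpha+\delta)\geqslant\alpha+\delta/M,\qquad F(q_\alpha-\delta)\leqslant\alpha-\delta/M.\tag{3.2}$$

Fix $M$ with $\mathcal S_M\neq\emptyset$, and fix $\theta\in(0,1)$. Constants below depend only on $d,\mu,f,M$ and $\theta$. We take $n$ large, so that in particular $L_f\leqslant L\leqslant2L_f$. Set
$$r=2^{-n(d+1)/2}\asymp N^{-\frac12-\frac1{d-1}},$$
and note that $1/B=o(r)$ and $r=o(2^{-n})$.

Consider an interval $J=[j/B,(j+1)/B)$ which meets $\mathcal S_M$, and choose $\alpha_J\in J\cap\mathcal S_M$. When $\alpha$ is uniform on $J$, the objects $\bar\alpha,k,\Pi^k,g$ and $G$ are fixed, while $\zeta$ is uniform. We write $\mathbb P_J$ for the corresponding probability.

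**Lemma 3.3.** There is a constant $k_0$ such that $n-k\leqslant k_0$. Moreover, with $h=2^{-k}$ and $w_J=h^{d-1}\sum_{Q\in\Pi^k}\varepsilon_Q^{d+2}$,
$$\mathbb P_J\big(|q^N_\alpha-q_{\alpha_J}|>\theta r\big)\leqslant C\big(w_J+2^{-n(d-1)/2}\big).$$

*Proof.* Write $q=q_{\alpha_J}$, so that $|q_{\bar\alpha}-q|\leqslant M/B$. By Lemma 3.2 and (2), $\operatorname{Card}\Pi^j\leqslant C2^{j(d-1)}$ for $j\leqslant n$. This proves the first assertion, and $r^2\asymp h^{d+1}$.

Let $t_\pm=q\pm\theta r$. By Lemma 3.2, $\{\tilde f\leqslant t_\pm\}=\{f\leqslant t_\pm\}$. Set
$$Y_\pm=\hat\mu(f\leqslant t_\pm)-\hat\mu(G).$$
If $Y_+\geqslant0>Y_-$, the output lies in $[t_-,t_+]$. By (3.2),
$$\pm\mathbb E_J[Y_\pm]=\pm(F(t_\pm)-\bar\alpha)\geqslant\theta r/M-1/B\geqslant cr.$$

Let $\sigma=\mu(\{g\leqslant q\}\triangle\{f\leqslant q\})$. One of the sets $G$ and $\{g\leqslant q\}$ contains the other, and $F(q)=\alpha_J$. Therefore
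$$\mu(G\triangle\{g\leqslant q\})=|\bar\alpha-\mu(g\leqslant q)|\leqslant\sigma+1/B.$$
With (2), we get $\mu(G\triangle\{f\leqslant t_\pm\})\leqslant C(\sigma+r)$. Up to an additive constant, $Y_\pm$ is thus a sum of independent variables bounded by $Ch^d$, with total variance at most $Ch^d(\sigma+r)$. Bernstein's inequality gives
$$\mathbb P_J\big(|q^N_\alpha-q|>\theta r\big)\leqslant2\exp\Big(-\frac{ch}{\sigma+r}\Big)\leqslant C\Big(\frac\sigma h\Big)^{d+3}+C\,\frac rh.$$

It remains to bound $\sigma$. The two sets defining it coincide outside $\Omega_k$. For any $\gamma>0$, their symmetric difference is therefore covered by $\{|f-q|\leqslant\gamma h\}$ and by the cubes of $\Pi^k$ with $\varepsilon_Q>\gamma$. Hence
$$\sigma\leqslant Ch\big(\gamma+\gamma^{-(d+2)}w_J\big).$$
Optimizing in $\gamma$ yields $(\sigma/h)^{d+3}\leqslant Cw_J$. $\square$

*Proof of Theorem 3.1.* Fix $Q\in\mathcal D_k$, with $n-k_0\leqslant k\leqslant n$, and consider the intervals $J$ as above whose final family contains $Q$. Let $J_0$ be one of them. By Lemma 3.2, every $\alpha$ in any of these intervals satisfies $|q_\alpha-q_{\alpha_{J_0}}|\leqslant C2^{-k}$. By (2), their total length is at most
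$$\mu\big(|f-q_{\alpha_{J_0}}|\leqslant C2^{-k}\big)\leqslant C'2^{-k}.$$
We now sum the bound of Lemma 3.3 over $J$, and use $|q_\alpha-q_{\alpha_J}|\leqslant M/B\leqslant\theta r$ on $J$. This gives
$$\lambda\big(\alpha\in\mathcal S_M,\ |q^N_\alpha-q_\alpha|>2\theta r\big)\leqslant C2^{-n(d-1)/2}+C\sum_{k=n-k_0}^n\sum_{Q\in\mathcal D_k}2^{-kd}\varepsilon_Q^{d+2}.$$
By Lemma 3.1, the right-hand side is summable in $n$. The output depends on $N$ only through $n$. The Borel–Cantelli lemma thus gives $\limsup|q^N_\alpha-q_\alpha|/r\leqslant2\theta$ almost everywhere on $\mathcal S_M$. We let $\theta\to0$ along a sequence and take the union over $M$. $\square$

## 4. Optimality

In this section, $X$ is uniform on $\Omega$. An *algorithm* is a sequence $(A_N)_{N\geqslant1}$ of measurable procedures. The procedure $A_N$ knows $\alpha$, calls $f$ at $N$ adaptively chosen points, and returns a number $\tilde q^N_\alpha$. It may use an independent random seed, in which case our conclusions hold almost surely.

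For the first two propositions, we draw $f$ at random and prove that the conclusion holds with probability one. Fubini's theorem then provides a single function which works for almost every $\alpha$.

### 4.1. Case $d>1$

**Proposition 4.1.** Let $d>1$. For every algorithm and every positive sequence $\eta_N\to0$, there exists $f$ with $L_f\leqslant3$, satisfying (2) with $M=3$ at every level, such that for almost every $\alpha$,
$$\limsup_{N\to\infty}\frac{|\tilde q^N_\alpha-q_\alpha|}{\eta_NN^{-\frac12-\frac1{d-1}}}=+\infty.$$

*Proof.* We reduce the problem to integration in dimension $d-1$. We then apply Bakhvalov's random sign argument [1] along a sequence of scales, in the spirit of the asymptotic setting of [18, Chapter 10].

Choose increasing integers $N_j$, $j\geqslant1$, with $\eta_{N_j}\leqslant4^{-j}$. Partition $[0,1]^{d-1}$ into cubes $Q$ of side $h_j=1/\lceil(2N_j)^{\frac1{d-1}}\rceil$. With independent uniform signs $\xi_{j,Q}$, let
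$$u(x')=\sum_{j\geqslant1}2^{-j}\sum_Q\xi_{j,Q}\operatorname{dist}(x',\mathbb R^{d-1}\setminus Q).$$
This function is $1$-Lipschitz and $|u|\leqslant\frac12$. Define $f(x_1,x')$ as the solution $t\in[0,1]$ of
$$t+t(1-t)u(x')=x_1.$$
The derivative of the left-hand side in $t$ lies in $[\frac12,\frac32]$. Hence $L_f\leqslant3$, $F(t)=t+t(1-t)\int u$ on $[0,1]$, and (2) holds with $M=3$.

Fix $\alpha$. The quantile stays in a compact subset of $(0,1)$ depending only on $\alpha$, and
$$\int u=\Psi(q_\alpha),\qquad\Psi(t):=\frac{\alpha-t}{t(1-t)}.$$
Let $\delta_j=j\,\eta_{N_j}N_j^{-\frac12-\frac1{d-1}}$. For large $j$, an error at most $\delta_j$ implies $|\int u-\Psi(\tilde q^{N_j}_\alpha)|\leqslant C_\alpha\delta_j$.

Condition on the seed, on the signs of all scales other than $j$, and on the signs of the cubes of scale $j$ visited by $A_{N_j}$. This determines the output. At least $N_j$ signs remain independent and uniform, and each contributes $\pm v_j$ to $\int u$, where $v_j=c_d2^{-j}h_j^d$. A sum of at least $N_j$ such signs takes any given value with probability at most $N_j^{-1/2}$. Therefore
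$$\mathbb P\big(|\tilde q^{N_j}_\alpha-q_\alpha|\leqslant\delta_j\big)\leqslant\Big(\frac{C_\alpha\delta_j}{v_j}+1\Big)N_j^{-1/2}\leqslant C'_\alpha\,j2^{-j}+N_j^{-1/2}\longrightarrow0.$$
By Fatou's lemma, almost surely the error exceeds $\delta_j$ for infinitely many $j$. $\square$

### 4.2. Case $d=1$

**Proposition 4.2.** Let $d=1$ and $m\geqslant2$. For every algorithm, there exists $f$ with $L_f\leqslant2m$, satisfying (2) with $M=3$ and $\operatorname{Card}f^{-1}(q_\alpha)=m$ at every level, such that for almost every $\alpha$,
$$\liminf_{N\to\infty}\frac{\ln|\tilde q^N_\alpha-q_\alpha|}{N\ln N}\geqslant-\frac1{2m}.$$

**Remark 4.1.** Together with Theorem 2.1, this determines the leading term $-\frac1{2m}N\ln N$ of the logarithm of the optimal error. We make no claim of optimality for the lower order terms.

*Proof.* We build a function with $m$ independent monotone branches, perturbed on a sequence of scales. We then show that, at most scales, the algorithm needs $m$ calls before it reaches the next one.

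*Step 1: construction.* For $k\geqslant0$, let
$$\beta_k=\frac1{4\sqrt{k+3}\,\ln(k+3)},\qquad b_k=2\big\lceil\sqrt{k+3}\,\ln^2(k+3)\big\rceil,\qquad l_0=1,\quad l_{k+1}=\frac{l_k}{b_k}.$$
Then $\beta_k\leqslant\frac14$, $\sum_k\beta_k^2<\infty$, $\beta_kb_k\to\infty$ and $\ln l_k\sim-\frac12k\ln k$.

The intervals $[jl_k,(j+1)l_k)\subset[0,1)$ form generation $k$, and $I_k(t)$ denotes the one containing $t$. Let $\Lambda_k(t)=\operatorname{dist}(t,l_k\mathbb Z)$. Its right derivative $\Lambda_k'=\pm1$ is constant on the intervals of generation $k+1$.

Take independent variables $\xi_{i,I}$, uniform on $[-1,1]$, indexed by $i\in\{1,\dots,m\}$ and by all these intervals. Define $S_{i,0}=0$ and
$$w_{i,k}=1-S_{i,k}^2,\qquad S_{i,k+1}(t)=S_{i,k}(t)+\beta_k\,\xi_{i,I_k(t)}\,w_{i,k}(t)\,\Lambda_k'(t).$$
We have
$$1\pm S_{i,k+1}=(1\pm S_{i,k})\big(1\pm\beta_k\xi_{i,I_k}(1\mp S_{i,k})\Lambda_k'\big).$$
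This shows that $|S_{i,k}|<1$. It also shows that the mean of $\ln w_{i,k+1}-\ln w_{i,k}$ over any interval of generation $k$ lies in $[-8\beta_k^2,0]$. For fixed coefficients, $-\ln w_{i,k}$ is thus a nonnegative submartingale in the variable $t$, bounded in $L^1$. Consequently,
$$\inf_{i,k}w_{i,k}(t)>0\quad\text{for almost every }t.\tag{4.1}$$

Now let
$$\phi_i(t)=\lim_k\Big(t+\frac12\int_0^tS_{i,k}\Big)=t+\frac12\sum_{k\geqslant0}\beta_k\,\xi_{i,I_k(t)}\,w_{i,k}(t)\,\Lambda_k(t).\tag{4.2}$$
This is an increasing bijection of $[0,1]$ with slopes in $[\frac12,\frac32]$. On $[\frac{i-1}m,\frac im]$, set $f(x)=\phi_i^{-1}(mx-i+1)$ if $i$ is odd, and $f(x)=\phi_i^{-1}(i-mx)$ if $i$ is even. Then $F=\frac1m\sum_i\phi_i$ on $[0,1]$, and $f$ has the announced regularity and number of crossings. A call amounts to choosing a pair $(i,u)$ and receiving $\phi_i^{-1}(u)$.

Take $\alpha$ uniform and independent of everything else, and write $q=F^{-1}(\alpha)$. Given the coefficients, $q$ has density at most $\frac32$.

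For rational $\gamma\in(0,\frac15)$, let $G_k$ be the event that $w_{i,k}(q)\geqslant\gamma$ for all $i$ and that $\Lambda_k\geqslant\gamma l_k$ on $I_{k+1}(q)$. Under the Lebesgue measure, the positions of $I_{k+1}(t)$ within $I_k(t)$ are independent and uniform. By (4.1) and the strong law of large numbers, almost surely, for every sufficiently small rational $\gamma$,
$$\limsup_{R\to\infty}\frac1R\operatorname{Card}\{k<R,\ G_k\text{ fails}\}\leqslant2\gamma.\tag{4.3}$$

*Step 2: the cost of one generation.* Fix $N$ and $\gamma$. Let $t_1,\dots,t_N$ be the answers received by $A_N$, let $t_{N+1}$ be its output, and set
$$\tau_k=\min\{j,\ t_j\in I_k(q)\},\qquad\min\emptyset=\infty.$$
Let $\mathcal F_k$ be generated by $\alpha$, the seed, the interval $I_k(q)$ and the coefficients $\xi_{i,J}$ with $J\not\subset I_k(q)$. This is a filtration.

For an interval $I$ of generation $k$, the event
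$$\{I_k(q)=I\}=\{F(\inf I)\leqslant\alpha<F(\sup I)\}$$
involves only coefficients of earlier generations. Given $\mathcal F_k$, the coefficients with $J\subset I=I_k(q)$ are therefore still independent and uniform. They affect neither the sets $\phi_i(I)$ nor the values of $\phi_i$ outside $I$. Thus $\mathcal F_k$ tells whether a given call has its answer in $I$, and gives the answer when it does not. In particular, $\tau_k$ is $\mathcal F_k$-measurable.

Let $H_k=G_k\cap\{\tau_{k+1}<\infty,\ \tau_{k+1}<\tau_k+m\}$, which belongs to $\mathcal F_{k+1}$. We claim that
$$\mathbb P(H_k\,|\,\mathcal F_k)\leqslant\frac{19m^3}{\gamma^2\beta_kb_k}.\tag{4.4}$$

On $H_k$, at most $m-1$ calls before step $\tau_{k+1}$ have their answer in $I$. So there are $j\in\{\tau_k,\dots,\tau_k+m-1\}$ and a branch $i$ such that

- no call on branch $i$ before step $j$ has its answer in $I$;
- $|t_j-q|\leqslant l_{k+1}$.

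Fix one of these $m^2$ pairs $(i,j)$. Condition on $\mathcal F_k$ and on all coefficients of the branches other than $i$, and call a quantity *known* if it is then determined. The first event above is known. When it holds, the $j$-th call is known, or the output if $j=N+1$.

The second event then confines $q$ to a known interval of length $6l_{k+1}$. This is clear if $t_j$ is the output or comes from another branch, for then $t_j$ is known. Otherwise the call is $(i,u)$, and $|\phi_i(q)-u|\leqslant\frac32l_{k+1}$. The known function $\psi=\sum_{i'\neq i}\phi_{i'}$ then satisfies
$$|\psi(q)-(m\alpha-u)|\leqslant\tfrac32l_{k+1},$$
and its slopes are at least $\frac12$ because $m\geqslant2$.

For $G_k$ to hold as well, we need $w_{i,k}\geqslant\gamma$ on $I$, and the known interval must contain a point $t^*\in I$ with $\Lambda_k(t^*)\geqslant\gamma l_k$. Choose such a known point. The events considered imply $|F(t^*)-\alpha|\leqslant9l_{k+1}$, so they confine $\phi_i(t^*)$ to a known interval of length $18ml_{k+1}$.

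In the series (4.2) at $t^*$, the terms of index less than $k$ are known. Those of index greater than $k$ add up to at most $l_{k+1}$ in modulus. The remaining term is $\xi_{i,I}$ times a known factor, which is at least $\frac12\beta_k\gamma^2l_k$. Hence $\xi_{i,I}$ must lie in a known interval of length at most $(36m+4)/(\gamma^2\beta_kb_k)$. Since $\xi_{i,I}$ is uniform on $[-1,1]$, summing over $(i,j)$ proves (4.4).

*Step 3: conclusion.* Let $R=\lceil N/(m(1-5\gamma))\rceil$. The bound (4.4) does not depend on $N$ and tends to zero as $k\to\infty$. For large $N$, Azuma's inequality therefore gives
$$\mathbb P\Big(\sum_{k<R}\mathbf 1_{H_k}>\gamma R\Big)\leqslant e^{-\gamma^2R/8}.$$
This is summable in $N$. We combine the Borel–Cantelli lemma with (4.3). Almost surely, for small rational $\gamma$ and all large $N$, the event $G_k\setminus H_k$ holds for at least $(1-4\gamma)R$ indices $k<R$. If $\tau_R$ were finite, we would get
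$$N\geqslant\tau_R-\tau_0\geqslant m(1-4\gamma)R>N.$$
Hence the output is not in $I_R(q)$, and the error is at least $\Lambda_R(q)$.

Since $\mathbb P(\Lambda_R(q)<l_R/R^2)\leqslant3/R^2$, almost surely $\Lambda_R(q)\geqslant l_R/R^2$ for all large $R$. The lower limit in the statement is thus at least $-\frac1{2m(1-5\gamma)}$, and we let $\gamma\to0$. $\square$

Our last result shows that the gain in Theorem 2.1 comes from the level, and not merely from keeping $f$ fixed as $N$ grows.

**Proposition 4.3.** Let $d=1$ and $\alpha\in(0,1)$. For every deterministic algorithm, there exist $c>0$ and $f$ with $L_f\leqslant\frac32$, satisfying (2) with $M=6$ at every level, such that $|\tilde q^N_\alpha-q_\alpha|\geqslant c\,20^{-3N}$ whenever $N$ is a power of $2$.

*Proof.* Start with $f(x)=|x-\frac12|$. Its quantile is $q=\frac\alpha2$, which it reaches on the right at $z=\frac{1+\alpha}2$. Set $r=c=\frac14\min(\alpha,1-\alpha)$. Run $A_1,A_2,A_4,\dots$ in turn, counting each call and each output as one step. We maintain that the current function has slope $1$ on $[z-r,z+r]$ and that this interval contains no earlier call.

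At each step, let $\chi$ be the continuous function equal to $r/4$ on $[z-\frac r2,z+\frac r2]$, zero outside $[z-r,z+r]$, and affine in between. Adding $\chi$ to $f$ changes $(q,z)$ into $(q+\frac r8,z-\frac r8)$. For at least one of $f$ and $f+\chi$, the current call is therefore at distance at least $r/16$ from the resulting $z$. If the step is an output, the same holds with $q$ in place of $z$. We keep that function, use it to answer the call if there is one, and replace $r$ by $r/20$. This preserves our requirements and all earlier answers.

The functions converge uniformly. The limit has slope $-1$ on $[0,\frac12]$ and slopes in $[\frac12,\frac32]$ on $[\frac12,1]$, which gives the stated $L_f$ and $M$. After a step performed with radius $r$, the quantile moves by at most $r/152$ in total. An output made at that step thus has error at least $r/16-r/152\geqslant r/20$. For $N=2^j$, the output of $A_N$ is step number $2N+j\leqslant3N$, and the result follows. $\square$
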